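# A randomized FPTAS for the fractional group Steiner tree problem in $\tilde O((m+nk)/\varepsilon^2)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear relaxation of the cut formulation of the rooted group Steiner tree problem (FGST), in an undirected graph with $n$ vertices, $m$ edges, nonnegative weights and $k$ groups. The approximation schemes of Garg and Khandekar (2002) and Jelić (2015) have running time bounds of order at least $m^2k/\varepsilon^2$. We give a randomized scheme that takes $\tilde O((m+nk)/\varepsilon^2)$ time with unit-cost real arithmetic. For every $\varepsilon\in(0,1]$ its output is feasible, and with high probability it costs at most $1+\varepsilon$ times the optimum. When group sizes are unrestricted, even a 2-approximation must read $\Omega(m+nk)$ input entries. For fixed $\varepsilon$, the worst-case dependence on $n$, $m$ and $k$ is therefore optimal up to logarithmic factors.

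**Key words:** fractional group Steiner tree problem, approximation scheme, randomized algorithm, tree embedding, multiplicative weights

## 1. Introduction

**Problem definition.** Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ vertices, $m$ edges and weights $w:E\to\mathbb R_+$. Fix a root $r$ and nonempty groups $G_1,\dots,G_k\subseteq V\setminus\{r\}$, which need not be disjoint or distinct. The rooted group Steiner tree problem [13] asks for a cheapest tree that contains $r$ and meets every group.

Write $\delta(S)$ for the set of edges with exactly one end in $S$. Let $\mathcal S_r$ consist of the sets $S\subseteq V\setminus\{r\}$ that contain some group. The *fractional group Steiner tree problem* is

$$
\min\ w(z)=\sum_{e\in E}w(e)z_e\qquad\text{s.t.}\quad z(\delta(S))\ge1\ \ (S\in\mathcal S_r),\qquad z\ge0, \tag{1}
$$

where a vector applied to a set means the sum of its entries over that set. We denote the optimal value by OPT.

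Arithmetic on reals, evaluating $\exp$ or $\ln$, and drawing a uniform number from $[0,1]$ each count as one operation. The notation $\tilde O$ hides powers of $\log(nk/\varepsilon)$.

**Motivation and related problems.** The value of (1) is a lower bound on the integer optimum, and is within a polylogarithmic factor of it [8]. On a star centered at $r$, (1) is the fractional set cover problem, which has nearly linear time approximation schemes [12, 16].

In a general graph, (1) has exponentially many constraints. Its compact form asks for one unit flow per group and has order $mk$ variables. The input, however, has size only $O(m+nk)$. We show that this smaller quantity governs the running time.

## 2. Previous work

Garg and Khandekar [7] gave a deterministic fully polynomial time approximation scheme (FPTAS) for a class of fractional hitting problems. As observed in [10], it solves FGST in $O(mk(m+n\log n)\log^2k/\varepsilon^2)$ time.

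Jelić [10] obtained a $(1+6\varepsilon)$-approximation in $\tilde O(mk(m+n^{4/3}\varepsilon^{-16/3})/\varepsilon^2)$ time. His algorithm performs $O(m\log m/\varepsilon^2)$ iterations with $k$ approximate minimum cut computations in each. Substituting a nearly linear time flow algorithm, such as the recent one of Wice [15], still gives $\tilde O(m^2k/\varepsilon^2)$. We know of no faster approximation scheme stated for FGST.

Faster methods exist for the related multicommodity flow problems. Chen, Graur and Sidford [4] achieve $m^{1+o(1)}k/\varepsilon$ time, and Kolmogorov [11] uses $\tilde O(k/\varepsilon^2)$ minimum-cost flow computations. The dual of FGST has a similar block structure, so these methods may carry over. They treat every commodity on the whole graph, and so retain the product $mk$.

## 3. FPTAS improvements

Theorem 2 gives a randomized $(1+\varepsilon)$-approximation in $\tilde O((m+nk)/\varepsilon^2)$ time. Up to logarithmic factors, this improves the bounds of [7] and [10] by at least

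$$
\frac{m^2k}{m+nk}\ \ge\ \frac12\min\Big\{mk,\frac{m^2}{n}\Big\}=\Omega(m)
$$

for all values of the parameters. For dense graphs with $k=n$ and fixed $\varepsilon$, the bound falls from $\tilde O(n^5)$ to $\tilde O(n^2)$.

If the bound of [4] does carry over to FGST, ours still improves on it by a factor of order $\min\{k,m/n\}$ for fixed $\varepsilon$. Ignoring subpolynomial factors, that bound would be the better one only for $\varepsilon<1/k+n/m$.

The algorithm has three ingredients.

1. Flow that has not reached the root is priced by the cost of routing it in a single random tree. Only one optimal solution needs to have small stretch in this tree.
2. Capacity is bought in $\tilde O(n/\varepsilon^2)$ small steps. A step buys capacity on at most one edge and takes $\tilde O(k)$ amortized time.
3. The edge is drawn from a distribution that is updated $\tilde O(1/\varepsilon^2)$ times. An update estimates the benefit of each edge from only $O(\log n)$ sampled groups.

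Several underlying ideas come from earlier work. The random tree is Bartal's [3]. Penalizing unrouted demand by a crude routing cost is Sherman's preconditioning idea [14], developed further in [6, 17]. Injecting flow and moving it along potential differences follows Awerbuch and Leighton [2]. Multiplicative weights [1] with sampled updates appear in [5, 9, 12]. Our contribution is to combine these ideas so that the $k$ groups share capacity and the $mk$ edge–group pairs need not be enumerated.

### 3.1. Preliminaries

**Fact 1.** *Let $z$ be feasible for (1), and let $\pi:V\to\mathbb R$ satisfy $\pi(r)=0$. For every $i$,*

$$\min_{v\in G_i}\pi(v)\le\sum_{e=\{u,v\}}z_e|\pi(u)-\pi(v)|.$$

**Proof.** For $0\le t<\min_{G_i}\pi$, the set $\{v:\pi(v)>t\}$ belongs to $\mathcal S_r$. Integrate its constraint over $t$. □

Let $D=\max_i\operatorname{dist}(r,G_i)$. In a shortest path tree rooted at $r$, take the path to a nearest vertex of each group. Let $z^0$ be the indicator vector of the union of these paths. It is feasible and uses fewer than $n$ edges, each of weight at most $D$. Together with Fact 1 for $\pi=\operatorname{dist}(r,\cdot)$, this gives

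$$D\le\mathrm{OPT}\le w(z^0)\le nD. \tag{2}$$

If $D=0$, then $z^0$ is optimal, so assume $D>0$. For the analysis, fix an optimal solution $z^*$ with all entries at most 1.

The algorithm works with a guess $B>0$ for the scale of OPT. Form $\bar G=(V,\bar E)$ by adding an *auxiliary* edge $\{r,v\}$ of weight $B$ for each $v\ne r$. This graph has diameter at most $2B$ and $\bar m=m+n-1$ edges, where $2\le\bar m\le n^2$. We extend $z^*$ by zeros to $\bar E$.

**Lemma 1.** *A feasible solution $\bar z$ in $\bar G$ with $w(\bar z)<B$ can be converted in $O(\bar m)$ time into a feasible solution in $G$ of no greater cost. In particular, if $B>\mathrm{OPT}$, the optimum in $\bar G$ equals $\mathrm{OPT}$.*

**Proof.** Let $\theta$ be the total capacity of the auxiliary edges. Since $\theta B\le w(\bar z)<B$, we have $\theta<1$. Deleting these edges lowers each cut by at most $\theta$, so $\bar z|_E/(1-\theta)$ is feasible. Its cost is $(w(\bar z)-\theta B)/(1-\theta)\le w(\bar z)$. If $B>\mathrm{OPT}$, a solution in $\bar G$ cheaper than OPT would thus give one in $G$, which is impossible. □

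From now on cuts are taken in $\bar G$. Put

$$H=\lceil2\log_2n\rceil+1,\qquad\beta=8\ln n,\qquad R_j=2^{1-j}B.$$

Following [3], we build nested partitions $\mathcal P_0,\dots,\mathcal P_H$ of $V$. The first is $\{V\}$ and the last consists of singletons. For $1\le j<H$, split each part of $\mathcal P_{j-1}$ by repeating the following operation until the part is exhausted. Choose a remaining vertex and draw an independent exponential variable $X$ of mean $R_j/\beta$. Then remove the ball of radius $\min\{X,R_j/2\}$ around that vertex, measured in the subgraph induced by the remaining vertices of the part. The removed balls form $\mathcal P_j$. Every part of $\mathcal P_j$ induces a subgraph of diameter at most $R_j$.

A *cluster* is a part that does not contain $r$. Equal sets on different levels count as different clusters. A cluster $C$ on level $j\geq1$ has *length* $L_C=R_{j-1}\le2B$. The family $\mathcal C$ of clusters forms a forest. The clusters containing a given vertex form a chain with at most $H$ members, so $|\mathcal C|\le nH$. Define

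$$d(e)=\sum_{C:\,e\in\delta(C)}L_C,\qquad\ell(e)=w(e)+d(e),\qquad\rho=16H\beta+34,\qquad\Lambda=\rho B.$$

The singleton clusters ensure that $\ell(e)>0$. We call $\mathcal C$ *good* if $\sum_e\ell(e)z^*_e\le\Lambda$.

**Lemma 2.** *The family $\mathcal C$ can be built in $O(\bar m\log^2n)$ time, and it has the following properties.*

*i) If $B\ge\mathrm{OPT}$, then $\mathcal C$ is good with probability at least $1/2$.*

*ii) Given $x\in\mathbb R_+^{\mathcal C}$, one can compute in $O(\bar m+nH)$ time a vector $y\in\mathbb R_+^{\bar E}$ with $w(y)\le\sum_CL_Cx_C$ and the following property. If $h\in\mathbb R^V$ satisfies $|h(C)|\le x_C$ for all $C\in\mathcal C$, then $h(S)\le y(\delta(S))$ for all $S\subseteq V\setminus\{r\}$.*

**Proof.** Dijkstra's algorithm builds one level in $O(\bar m\log n)$ time. Within the same time, choose a center in each part, taking $r$ whenever the part contains it. Also compute a shortest path tree of each part from its center.

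i) Let $1\le j<H$, and suppose the ends of $e$ share a part of $\mathcal P_{j-1}$. First ignore the truncation of the radii. While both ends remain, their distances from the chosen vertex are both infinite or differ by at most $w(e)$. By memorylessness, the first ball that takes one end misses the other with probability at most $\beta w(e)/R_j$. Some radius on this level is truncated with probability at most $n\exp(-\beta/2)=n^{-3}$.

If the ends of $e$ are first separated on level $j$, then $d(e)\le2\sum_{j'\ge j}R_{j'-1}\le8R_j$. Since $R_H\le B/n^2$,

$$\mathbb E\,d(e)\le\sum_{j=1}^{H-1}8R_j\Big(\frac{\beta w(e)}{R_j}+n^{-3}\Big)+8R_H\le8H\beta\,w(e)+\frac{16B}{n^2}.$$

Hence $\mathbb E\sum_e\ell(e)z^*_e\le(8H\beta+1)\mathrm{OPT}+16B\le\Lambda/2$, and Markov's inequality applies.

ii) Let $\Pi_C$ be the path from the center of $C$ to the center of its parent part, taken in the parent's shortest path tree. Its weight is at most $L_C$. Let $y=\sum_Cx_C\mathbf 1_{\Pi_C}$. Subtree sums compute the contribution of each level in $O(n)$ time.

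Send the signed amount $h(C)$ along each $\Pi_C$. The resulting flow respects the capacities $y$. Consider a part $P$ with center $v\ne r$, which is necessarily a cluster. If $P$ is not on level $H$, it sends $h(P)$ out of $v$, and its children send the same total into $v$. The net outflow at $v$ therefore comes only from the level-$H$ cluster $\{v\}$ and equals $h(v)$. Summing over $v\in S$ proves the claim. □

### 3.2. Algorithm

#### 3.2.1. Description of the algorithm

Algorithm 1 runs $T$ rounds of $J$ steps each, with parameters

$$\eta=\frac{\varepsilon}{112\rho},\quad T=\Big\lceil\frac{\ln(\bar m+1)}{\eta^2}\Big\rceil,\quad J=\lceil nH(1+\ln4k)\rceil,\quad M=TJ,\quad\lambda=\frac{\eta M}{\Lambda}.$$

Here $\eta<1/100$. Since $T\ge\eta^{-2}$, we also have

$$|\mathcal C|(1+\ln4k)\le\eta^2M. \tag{3}$$

The algorithm maintains the purchased capacities $z$, an *excess* vector $h_i\in\mathbb R^V$ for each group, and an integer counter $\sigma_C$ for each cluster. Excesses may be negative. These data determine the weights

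$$q^\pm_{C,i}=\frac{2^{-\sigma_C}}{2k}\exp\big(\pm\lambda L_Ch_i(C)\big),\qquad W_C=\sum_{i=1}^k(q^+_{C,i}+q^-_{C,i}).$$

The *height* and the *price* of a vertex for group $i$ are

$$\varphi_i(v)=\sum_{C\ni v}L_C(q^+_{C,i}-q^-_{C,i}),\qquad\pi_i(v)=\varphi_i(v)+2\eta\sum_{C\ni v}L_C(q^+_{C,i}+q^-_{C,i}).$$

Both vanish at $r$. For $e=\{u,v\}$ put

$$g(e)=\sum_{i=1}^k|\varphi_i(u)-\varphi_i(v)|,\qquad\gamma(e)=\frac{g(e)-w(e)}{\ell(e)}.$$

We call $\gamma(e)$ the *gain* of $e$. A dummy edge $\bot$, with gain zero, stands for buying nothing.

In a step, every group injects $1/M$ units of flow at its cheapest vertex. The algorithm then buys capacity on a random edge, and every group uses that capacity to move excess toward the lower end. After each round, edges with large estimated gain become more likely to be drawn. The excess left at the end is routed by Lemma 2.

**Algorithm 1** (one trial with guess $B$)

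1. Build $\bar G$ and $\mathcal C$. Set $z=0$, all $h_i=0$, all $\sigma_C=0$, and $p_e=1$ for $e\in\bar E\cup\{\bot\}$.
2. For $t=1,\dots,T$:
   - Draw $j^*$ uniformly from $\{1,\dots,J\}$.
   - For $j=1,\dots,J$, perform the following step.
     - (a) If $j=j^*$, compute $\hat\gamma^t$ by Algorithm 2.
     - (b) For every $i$, find $v_i\in G_i$ minimizing $\pi_i$.
     - (c) Draw $e$ with probability $p_e/\|p\|_1$. If $e=\{u,v\}\ne\bot$, set $\mu=\Lambda/(M\ell(e))$ and $\tau_i=\operatorname{sgn}(\varphi_i(u)-\varphi_i(v))$ for every $i$.
     - (d) For every $i$, add $1/M$ to $h_i(v_i)$.
     - (e) If $e\ne\bot$, add $\mu$ to $z_e$, and for every $i$ subtract $\tau_i\mu$ from $h_i(u)$ and add it to $h_i(v)$.
     - (f) Increase $\sigma_C$ by one for each $C$ with $W_C>2$. Report failure as soon as $\sum_C\sigma_C>M$.
   - Multiply each $p_e$ by $1+\eta\hat\gamma^t(e)$.
3. Set $x_C=\max_i|h_i(C)|$, compute $y$ by Lemma 2, and return $z+y$.

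#### 3.2.2. The gain estimation oracle

Computing all gains from their definition would take order $mk$ operations. Instead, each cluster samples one group.

**Algorithm 2** (gain estimates)

1. Compute $\varphi_i(v)$ for all $i$ and $v$.
2. For each cluster $C$, draw a pair $(i_C,\omega_C)$, taking the value $(i,\pm1)$ with probability $q^\pm_{C,i}/W_C$.
3. For each edge $e=\{u,v\}$, compute
$$\hat g(e)=\sum_{C:\,e\in\delta(C)}L_CW_C\,\omega_C\big(\mathbf 1_C(u)-\mathbf 1_C(v)\big)\operatorname{sgn}\big(\varphi_{i_C}(u)-\varphi_{i_C}(v)\big).$$
4. Return $\hat\gamma(e)=(\hat g(e)-w(e))/\ell(e)$ for $e\in\bar E$, and $\hat\gamma(\bot)=0$.

**Proposition 1.** *Algorithm 2 takes $O((\bar m+nk)H)$ time and satisfies $\mathbb E\hat\gamma=\gamma$. If $W_C\le2$ for all $C$, then $|\hat\gamma(e)|\le2$ for all $e$.*

**Proof.** Lines 1 and 2 take $O(nkH)$ time, and each edge leaves at most $2H$ clusters. With $\tau_i=\operatorname{sgn}(\varphi_i(u)-\varphi_i(v))$,

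$$\mathbb E\hat g(e)=\sum_i\tau_i\sum_CL_C(q^+_{C,i}-q^-_{C,i})\big(\mathbf 1_C(u)-\mathbf 1_C(v)\big)=\sum_i\tau_i\big(\varphi_i(u)-\varphi_i(v)\big)=g(e).$$

If all $W_C\le2$, then $|\hat g(e)|\le2d(e)$, and so $|\hat g(e)-w(e)|\le2\ell(e)$. □

## 4. Analysis of Algorithm 1

### 4.1. Approximation ratio analysis

We use two standard inequalities.

**Claim 1.** *For $|\xi|\le1/2$, we have $\exp(\xi)\le1+\xi+\xi^2$ and $\xi-\xi^2\le\ln(1+\xi)\le\xi$.*

**Proposition 2.** *Algorithm 1 has the following properties.*

*i) A step changes each exponent $\lambda L_Ch_i(C)$ by at most $2\eta$ in absolute value.*

*ii) Before and after every completed step, $W_C\le2$ for all $C$ and $g(e)\le2d(e)$ for all $e$.*

*iii) Every returned vector is feasible in $\bar G$.*

**Proof.** i) The change is

$$\xi_{C,i}=\lambda L_C\Big(\frac{\mathbf 1_C(v_i)}{M}-\tau_i\mu\big(\mathbf 1_C(u)-\mathbf 1_C(v)\big)\Big), \tag{4}$$

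where the second term is absent if $e=\bot$. The first term is at most $\eta L_C/\Lambda\le\eta$. The second is nonzero only if $e\in\delta(C)$, and then its absolute value is at most $\eta L_C/\ell(e)\le\eta$.

ii) Initially $W_C=1$. Lines (d) and (e) multiply $W_C$ by at most $\exp(2\eta)\le2$, and line (f) halves it if it exceeds 2. Also, $g(e)\le\sum_{C:\,e\in\delta(C)}L_CW_C\le2d(e)$.

iii) Let $G_i\subseteq S\subseteq V\setminus\{r\}$. Over the whole run, line (d) adds 1 to $h_i(S)$, and line (e) removes at most $z(\delta(S))$. Lemma 2 gives $1-z(\delta(S))\le h_i(S)\le y(\delta(S))$. □

For the next two lemmas, fix a good family $\mathcal C$. Put $p^*_e=\ell(e)z^*_e/\Lambda$ for $e\in\bar E$. These numbers sum to at most 1, and assigning the remainder to $\bot$ makes $p^*$ a probability vector. Define the potential

$$\Phi=\sum_C(W_C+\sigma_C\ln2).$$

Its initial value is $\Phi_0=|\mathcal C|$.

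**Lemma 3.** *Suppose a step starts with gains $\gamma$, draws $e$, and changes $(z,\Phi)$ to $(z',\Phi')$. Then*

$$w(z')-w(z)+\frac{\Phi'-\Phi}{\lambda}\le\frac{\mathrm{OPT}}{M}+\frac{\Lambda}{M}\big(\langle p^*,\gamma\rangle-\gamma(e)+8\eta\big). \tag{5}$$

*Moreover, the algorithm does not report failure.*

**Proof.** All weights, heights and prices below refer to the start of the step. If $e=\bot$, terms containing $\mu$ are read as zero.

An increment in line (f) lowers $W_C$ by more than 1 and raises $\sigma_C\ln2$ by less than 1. It therefore decreases $\Phi$. By Claim 1 and Proposition 2 i),

$$\Phi'-\Phi\le\sum_{C,i}\Big((q^+_{C,i}-q^-_{C,i})\xi_{C,i}+2\eta(q^+_{C,i}+q^-_{C,i})|\xi_{C,i}|\Big).$$

Substitute (4) and apply the triangle inequality to $|\xi_{C,i}|$. Using $W_C\le2$ and $\mu d(e)\le\Lambda/M$, we obtain

$$
\begin{aligned}
\frac{\Phi'-\Phi}{\lambda}&\le\frac1M\sum_i\pi_i(v_i)-\mu g(e)+2\eta\mu\sum_{C:\,e\in\delta(C)}L_CW_C\\
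&\le\frac1M\sum_i\pi_i(v_i)-\mu g(e)+\frac{4\eta\Lambda}{M}.
\end{aligned}\tag{6}
$$

For any edge $f=\{a,b\}$, the definition of the prices gives

$$\sum_i|\pi_i(a)-\pi_i(b)|\le g(f)+2\eta\sum_{C:\,f\in\delta(C)}L_CW_C\le g(f)+4\eta d(f).$$

Apply Fact 1 to $z^*$ and each $\pi_i$. Since $v_i$ minimizes $\pi_i$ on $G_i$ and $\mathcal C$ is good,

$$\sum_i\pi_i(v_i)\le\sum_fz^*_fg(f)+4\eta\Lambda. \tag{7}$$

By the definition of the gains,

$$\sum_fz^*_fg(f)=\mathrm{OPT}+\Lambda\langle p^*,\gamma\rangle,\qquad w(z')-w(z)-\mu g(e)=-\frac{\Lambda}{M}\gamma(e).$$

These identities, (6) and (7) prove (5).

Finally, $\sum_fz^*_fg(f)\le2\sum_fz^*_fd(f)\le2\Lambda$. Hence (6) and (7) also give $\Phi'-\Phi\le\eta(2+8\eta)\le3\eta$. By (3), throughout the run

$$\ln2\sum_C\sigma_C\le\Phi\le\eta^2M+3\eta M<M\ln2,$$

so failure is never reported. □

**Lemma 4.** *Let $\gamma^s$ be the gain vector at the start of step $s\in\{1,\dots,M\}$, and let $e_s$ be the edge drawn in that step. Then*

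$$\mathbb E\sum_{s=1}^M\big(\langle p^*,\gamma^s\rangle-\gamma^s(e_s)\big)\le5\eta M.$$

**Proof.** Let $\bar p^t$ be the distribution $p/\|p\|_1$ used in round $t$, and let $p$ now denote the final vector. Round $t$ multiplies the total weight by $1+\eta\langle\bar p^t,\hat\gamma^t\rangle$. By Claim 1 and $|\hat\gamma^t(e)|\le2$, every $e\in\bar E\cup\{\bot\}$ satisfies

$$\eta\sum_t\hat\gamma^t(e)-4\eta^2T\le\ln p_e\le\ln\|p\|_1\le\ln(\bar m+1)+\eta\sum_t\langle\bar p^t,\hat\gamma^t\rangle.$$

Averaging over $e$ with weights $p^*$ gives

$$\sum_t\langle p^*-\bar p^t,\hat\gamma^t\rangle\le\frac{\ln(\bar m+1)}{\eta}+4\eta T\le5\eta T. \tag{8}$$

Condition on the history before round $t$, which fixes $\bar p^t$. The states visited during the round do not depend on $j^*$ or on the draws of Algorithm 2, because $\hat\gamma^t$ is used only after the round. By Proposition 1, the conditional expectation of $J\hat\gamma^t$ therefore equals that of the sum of $\gamma^s$ over the round.

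Moreover, $e_s$ has distribution $\bar p^t$ given the state at the start of step $s$. Thus $\gamma^s(e_s)$ and $\langle\bar p^t,\gamma^s\rangle$ have equal conditional expectations. The expectation in the lemma is consequently $J$ times the expectation of the left side of (8). □

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $2\,\mathrm{OPT}<B\le4\,\mathrm{OPT}$. With probability at least $1/4$, Algorithm 1 returns a feasible solution in $\bar G$ of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

**Proof.** By Lemma 2, $\mathcal C$ is good with probability at least $1/2$. Fix a good family. By Lemma 3, the algorithm completes all $M$ steps.

At termination $q^\pm_{C,i}\le W_C\le2$, which means that $\lambda L_Cx_C\le\sigma_C\ln2+\ln4k$. Lemma 2 and (3) give

$$w(y)\le\frac{\Phi+|\mathcal C|\ln4k}{\lambda}=\frac{\Phi-\Phi_0}{\lambda}+\frac{|\mathcal C|(1+\ln4k)}{\lambda}\le\frac{\Phi-\Phi_0}{\lambda}+\eta\Lambda.$$

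Sum (5) over all steps and apply Lemma 4. Since $\Lambda\le4\rho\,\mathrm{OPT}$,

$$\mathbb E\,w(z+y)\le\mathrm{OPT}+(5+8+1)\eta\Lambda\le(1+\varepsilon/2)\mathrm{OPT}.$$

By Proposition 2 iii) and Lemma 1, the random variable $w(z+y)-\mathrm{OPT}$ is nonnegative. Markov's inequality shows that it is at most $\varepsilon\,\mathrm{OPT}$ with conditional probability at least $1/2$. □

### 4.2. Running time analysis

**Theorem 2.** *For $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$, there is a randomized algorithm that always returns a feasible solution of (1), whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1-\alpha$. With unit-cost real arithmetic, its worst-case running time is*

$$O\Big(\frac{m\log^7n+nk\log^9n\,\log(2k)}{\varepsilon^2}\,\log\frac1\alpha\Big).$$

*For $\alpha=n^{-c}$ with any constant $c\ge1$, this is $\tilde O((m+nk)/\varepsilon^2)$.*

**Proof.** Compute $D$ and $z^0$. For each $B=2^jD$ with $2\le j\le\lceil\log_2n\rceil+2$, run Algorithm 1 independently $\lceil4\ln(1/\alpha)\rceil$ times. Convert every output of cost less than its guess $B$ by Lemma 1. Return the cheapest among the converted solutions and $z^0$. The result is always feasible.

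By (2), some guess satisfies $2\,\mathrm{OPT}<B\le4\,\mathrm{OPT}$. By Theorem 1, with probability at least $1-\alpha$ some trial for this guess has cost at most $(1+\varepsilon)\mathrm{OPT}<B$. This proves the approximation guarantee.

It remains to implement a trial. Store $h_i(C)$, $q^\pm_{C,i}$ and $W_C$ explicitly. The price $\pi_i(v)$ is the sum, over the chain of clusters containing $v$, of

$$\kappa_{C,i}=L_C\big((1+2\eta)q^+_{C,i}-(1-2\eta)q^-_{C,i}\big).$$

For a level-$H$ cluster $C=\{v\}$, let $b_i(C)=\kappa_{C,i}$ if $v\in G_i$, and $b_i(C)=\infty$ otherwise. For every other cluster, let

$$b_i(C)=\kappa_{C,i}+\min\{b_i(C'):C'\text{ is a child of }C\}.$$

For each $i$, keep the children of every cluster in a binary heap ordered by $b_i$, and keep the roots of the forest in one further heap. Initialization takes $O(nkH)$ time. Following the heap minima downward finds $v_i$ in $O(H)$ time. After changes along one chain, the structure of group $i$ is repaired from the bottom up in $O(H\log n)$ time.

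Line (c) takes $O(kH)$ time, using prefix sums of $p$ computed once per round. For group $i$, lines (d) and (e) affect only the chains of $v_i$, $u$ and $v$. Each changed weight updates $W_C$ in constant time, and line (f) need only inspect the affected clusters. Lines (b)–(f) therefore take $O(kH\log n)$ time per step, apart from the counter increments. One increment also takes $O(kH\log n)$ time, and a trial performs at most $M+1$ of them.

Algorithm 2 and the update of $p$ are executed once per round. One trial thus takes

$$O\big(\bar m\log^2n+T(\bar m+nk)H+MkH\log n\big)$$

time. We have $\bar m=O(m)$, $H=O(\log n)$, $T=O(\varepsilon^{-2}\log^5n)$ and $M=O(\varepsilon^{-2}n\log^6n\log(2k))$. Multiplying by the $O(\log n\log(1/\alpha))$ trials gives the stated bound. □

Both terms of $m+nk$ are necessary in the worst case. We assume here that the edge weights and the groups are stored in unsorted arrays.

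**Proposition 3.** *Let $n\ge3$, $n-1\le m\le\binom n2$ and $k\ge1$. Suppose a randomized algorithm outputs a number in $[\mathrm{OPT},2\,\mathrm{OPT}]$ with probability at least $2/3$ on every instance with these parameters, with no restriction on group sizes. Then it reads $\Omega(m+nk)$ entries in the worst case.*

**Proof.** Suppose the algorithm reads at most $Q$ entries. Let $a=\lfloor(n-1)/2\rfloor$. Take a graph with $m$ edges in which $r$ is adjacent to every other vertex, and choose distinct non-root vertices $u_1,u'_1,\dots,u_a,u'_a$. Give the edges $\{r,u_j\}$ weight $1/(3a)$ and all other edges weight 1.

Each group starts as the list $(u'_1,\dots,u'_a)$. Independently in each list, replace one uniformly random entry $u'_j$ by the *light* entry $u_j$. This instance has $\mathrm{OPT}\le1/3$. Undoing the replacement in one uniformly random group gives a second instance, with $\mathrm{OPT}\ge1$. Run with the same random choices on both instances, the algorithm must give different answers with probability at least $1/3$.

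On the first instance, a read in a list with fewer than $a/2$ previously read positions discovers its light entry with conditional probability at most $2/a$. At most $2Q/a$ lists receive $a/2$ or more reads. The expected number of light entries discovered is thus at most $4Q/a$. The two runs differ with probability at most $4Q/(ak)$, so $Q\ge ak/12$.

This proves the proposition when $m<2n$. For $m\ge2n$, take a graph made of two connected halves with at least $m/2$ edges between them. Give these edges weight 1 and all other edges weight 0. Put $r$ in one half and all groups in the other, so that $\mathrm{OPT}=1$. Lowering the weight of one uniformly random crossing edge to $1/3$ makes $\mathrm{OPT}=1/3$. The algorithm must read that weight with probability at least $1/3$, so $Q\ge m/6$. □

## 5. Conclusion

The rooted fractional group Steiner tree problem admits a randomized $(1+\varepsilon)$-approximation in $\tilde O((m+nk)/\varepsilon^2)$ real arithmetic operations, with no minimum cut or maximum flow subroutine. For fixed $\varepsilon$ and unrestricted group sizes, this determines the worst-case complexity in terms of $n$, $m$ and $k$ up to logarithmic factors.

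When the graph is sparse and the groups are small, the input size $m+\sum_i|G_i|$ can be far below $nk$. We do not know whether time nearly linear in that size is achievable. It also remains open whether our bound can be attained deterministically, or with a smaller power of $1/\varepsilon$.
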